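\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Assumption}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\al}{\alpha}
\newcommand{\sig}{\sigma}
\newcommand{\Gam}{\Gamma}
\newcommand{\D}{\Delta}
\newcommand{\p}{\partial}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\az}{\alpha_0}
\newcommand{\tz}{\theta_0}
\newcommand{\aes}{\hat{\alpha}_n}
\newcommand{\ic}{\mathrm{IC}}
\newcommand{\el}{\mathrm{EL}}
\newcommand{\pic}{\mathrm{PIC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Predictive information criteria for jump diffusions]{Sharp sampling conditions for the predictive information criterion for jump diffusion processes, and their removal}
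\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Akaike-type model selection for an ergodic jump diffusion observed $n$ times with step $h_n$. Uehara showed that a threshold-based criterion is asymptotically unbiased for the expected genuine log-likelihood under conditions which include $n^{-3/5}\lesssim h_n\lesssim n^{-4/7}$. We determine its bias for every $h_n\to0$ with $nh_n\ge n^{\epsilon}$, and obtain a necessary and sufficient condition for unbiasedness. We then prove that one evaluation of the genuine log-likelihood at the same estimator gives an asymptotically unbiased criterion, however slowly $h_n$ tends to zero. The drift may be unbounded. The proofs rest on new moment estimates for the log transition density.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a $d$-dimensional ergodic solution of
$$dX_t=A(X_t)dt+B(X_t)dw_t+dJ_t,$$
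where $w$ is a standard Wiener process and $J$ is a compound Poisson process. The data are $\mathbf X_n=\{X_{t_k}\}_{k=0}^n$, where $t_k=kh_n$, $h_n\to0$ and $T_n=nh_n\to\infty$. We wish to choose among finitely many parametric models for $A$, $B$ and the L\'evy density of $J$, each of which contains the true one. Akaike-type criteria are available for diffusion processes (\cite{Uch10}, \cite{FujUch14}), L\'evy driven equations (\cite{EguMas24}), ergodic jump diffusions (\cite{Ueh25}), and structural equation models with jumps on a fixed time interval (\cite{KusUch25}).

Let $q_t(x,y;\al)$ be the transition density of a candidate model, and let $\mathbf Z_n$ be an independent copy of the data. Put
$$l_n(\mathbf X_n,\al)=\sum_{k=1}^n\log q_{h_n}(X_{t_{k-1}},X_{t_k};\al),\qquad \bar l_n(\al)=E[l_n(\mathbf Z_n,\al)].$$
Following Akaike \cite{Aka74}, the quantity to be estimated is $\el=\bar l_n(\aes)$. Here $\aes$ is the quasi-maximum likelihood estimator of \cite{ShiYos06} and \cite{OgiYos11}, which detects jumps by the threshold $h_n^\rho$ with $\rho<1/2$. To our knowledge, the best result on this problem is that of Uehara \cite[Theorem 2.15]{Ueh25}. It states that a statistic $\ic$ built from the quasi-likelihood satisfies $E[\ic-\el]\to0$ if, among other conditions, the drift is bounded and
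\begin{equation}\label{old}
n^{-3/5}\lesssim h_n\lesssim n^{-4/7},\qquad nh_n^{\{1+((d+\gamma)\rho\wedge1)\}/(1+\eta)}\to0\quad\text{for some }\eta>0,
\end{equation}
where the jump density is $O(|z|^\gamma)$ at the origin. If $d=1$ and $\gamma=0$, as for Gaussian or Laplace jumps, the second condition forces $nh_n^{3/2}\to0$, so no sequence satisfies \eqref{old}.

We replace \eqref{old} by $h_n\to0$ and $T_n\ge n^\epsilon$, allow a drift of linear growth, and prove the following.
\begin{itemize}
\item $E[\ic-\el]=\beta_n+o(1+\beta_n)$, where $\beta_n\ge0$ is a quadratic form in the mean of the quasi-score. This gives the exact range of validity of $\ic$. With a simple change in the compensator of the jumps, the range becomes $nh_n^2\to0$ in every dimension.
\item $l_n(\mathbf X_n,\aes)$ minus the number of parameters is asymptotically unbiased for $\el$ with no further condition on $h_n$. This includes the regime in which $\aes$ loses the optimal rate and its Kullback--Leibler loss diverges.
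\item In that regime, the quasi-likelihood criterion selects a model with asymptotically the largest loss, and the new criterion one with asymptotically the smallest.
\end{itemize}

The proof in \cite{Ueh25} follows \cite{OgiUeh23} and replaces $q_{h_n}$ by a thresholded density. The error has to be $o(1/n)$ per observation, which restricts $h_n$. We estimate $\log q_{h_n}$ itself. Conditionally on the path of $J$, we use the Malliavin representation of the score due to Gobet (\cite{Gob01}, \cite{Gob02}), which Uchida \cite{Uch10} applied to model selection. We show that the $L^r$-norms of the score and of its derivative grow only polynomially in $r$. This permits a change of the underlying parameter using moments of the log-likelihood ratio alone. The idea of evaluating the genuine log-likelihood at an estimator which does not maximize it goes back to Konishi and Kitagawa \cite{KonKit96}, who treated independent data.

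Section \ref{Main} contains the assumptions and the results, and Section \ref{Example} works out an example. The proofs are collected in Section \ref{Appendix}.

\section{Main result}\label{Main}

Until Theorem \ref{select} we fix one candidate model
$$dX_t=a(X_t,\theta)dt+b(X_t,\sig)dw_t+dJ_t .$$
Here $X_0$, the $d$-dimensional Wiener process $w$, and $J$ are independent, and $J$ has L\'evy density $f_\theta$. The parameter $\al=(\sig,\theta)\in\Theta=\Theta_\sig\times\Theta_\theta$ has dimension $p_\Theta$ and true value $\az\in\Theta$. The jump intensity is parametrized through $\theta$, so $p_\Theta$ corresponds to $\dim(\Theta)+1$ in \cite{Ueh25}. We use the following notation.
\begin{itemize}
\item $h=h_n\le1$, $T=T_n$, $\D_kX=X_{t_k}-X_{t_{k-1}}$, $S=bb^\top$, $u^{\otimes2}=uu^\top$ and $M[u^{\otimes2}]=u^\top Mu$.
\item $A_n=\diag(\sqrt n\,I,\sqrt T\,I)$, the blocks corresponding to $\sig$ and $\theta$. For $\delta=(\delta_\sig,\delta_\theta)$ we put $|\delta|_h^2=|\delta_\sig|^2+h|\delta_\theta|^2$.
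\item $P_{x,\al}$ and $E_{x,\al}$ refer to the process with parameter $\al$ started at $x$.
\item $C$ is a generic constant, $R=R(x)$ a generic function $C(1+|x|)^C$, and $\ep_n$ a generic deterministic null sequence. Constants do not depend on $n,h,x,\al$. They may depend on the order of a moment unless we say otherwise.
\item $\|\cdot\|_r$ is the $L^r$-norm. We write $U_n=O_L(c_n)$, or $U_n=o_L(c_n)$, if $\|U_n\|_r/c_n$ is bounded, or tends to zero, for every $r\ge1$.
\end{itemize}

\subsection{Assumptions}

\begin{Assumption}\label{coef}(Coefficients)
$\Theta_\sig$ and $\Theta_\theta$ are bounded, open and convex. The functions $a$ and $b$ are of class $C^5$, and their derivatives of orders $0,\dots,5$ are bounded by $R(x)$. Moreover, $\p_xa$, $b$, $\p_xb$ and $S^{-1}$ are bounded.
\end{Assumption}

\begin{Assumption}\label{jump}(L\'evy density)
The set $U=\{f_\theta>0\}$ has positive measure and does not depend on $\theta$. For $z\in U$, the map $\theta\mapsto\log f_\theta(z)$ is of class $C^3$. Its derivatives of orders $1,2,3$ are continuous in $z\in U$ and bounded by $C(1+|z|)^C$. The function $f_{\tz}$ is bounded, and $\sup_\theta\int\exp(|z|^{c})f_\theta(z)dz<\infty$ for some $c>0$.
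\end{Assumption}

\begin{Assumption}\label{stab}(Stability)
Under $\az$, $\sup_tE|X_t|^r<\infty$ for all $r>0$, the law of $X_t$ converges weakly to a law $\pi_0$, and the strong mixing coefficient of $X$ at lag $t$ is $O(t^{-r})$ for all $r>0$.
\end{Assumption}

\begin{Assumption}\label{samp}(Sampling and truncation)
$h_n\to0$, and $T_n\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$. The threshold exponent satisfies $\rho\in(1/3,1/2)$. The truncation functions $\vp_n:\R^d\to[0,1]$ are Borel, vanish outside $U$, and satisfy $\int(1-\vp_n)f_{\tz}dz\to0$.
\end{Assumption}

\begin{Assumption}\label{ident}(Identifiability)
There is $\chi>0$ such that $Y^1(\sig)\le-\chi|\sig-\sig_0|^2$ and $Y^2(\theta)\le-\chi|\theta-\tz|^2$ on $\Theta$, where
\begin{align*}
Y^1(\sig)&=\frac12\int\Big\{\tr\big(I-S^{-1}(x,\sig)S(x,\sig_0)\big)-\log\frac{\det S(x,\sig)}{\det S(x,\sig_0)}\Big\}\pi_0(dx),\\
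Y^2(\theta)&=-\frac12\int S^{-1}(x,\sig_0)\big[(a(x,\theta)-a(x,\tz))^{\otimes2}\big]\pi_0(dx)+\int_U\Big(f_{\tz}\log\frac{f_\theta}{f_{\tz}}-f_\theta+f_{\tz}\Big)dz.
\end{align*}
\end{Assumption}

Let $s=\p_\theta\log f_{\tz}$ and $B_i=S^{-1}(\p_{\sig_i}S)S^{-1}$. With the coefficients evaluated at $(x,\az)$, define
$$G(x)=\diag\Big(\big[\tfrac12\tr(B_iSB_jS)\big]_{i,j},\ (\p_\theta a)^\top S^{-1}\p_\theta a+\int_U s^{\otimes2}f_{\tz}dz\Big),\qquad\Gam=\int G\,d\pi_0 .$$
The two blocks of $\Gam$ are $-\p^2Y^1(\sig_0)$ and $-\p^2Y^2(\tz)$, so $\Gam$ is positive definite.

These conditions compare with those of \cite{Ueh25} as follows.
\begin{itemize}
\item Assumptions \ref{coef}, \ref{jump} and \ref{ident} follow from their counterparts there. We drop the boundedness of $a$, the pointwise exponential bound on $f_\theta$, and the integrability of $f_{\tz}f_\theta^{-\xi}$ for some $\xi>0$.
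\item Assumption \ref{stab} takes the place of the dissipativity condition there. See \cite{Mas07} for sufficient conditions.
\item The lower bound $T_n\ge n^\epsilon$ is the usual one in the study of moment convergence. We use it to discard events of probability $O(T^{-r})$ on which the loss may be of order $n$. No rate is imposed on $h_n\to0$ or on $\vp_n\to1$.
\end{itemize}

\subsection{Quasi-likelihood analysis}

Let $L_n=\{|z|\le h^\rho\}$, and let the subscript $k-1$ denote evaluation at $X_{t_{k-1}}$. The quasi-log-likelihood of \cite{ShiYos06}, \cite{OgiYos11} and \cite{Ueh25} is
\begin{align*}
\HH_n(\al)={}&-\frac12\sum_{k=1}^n\Big\{\log\det S_{k-1}(\sig)+\frac1hS_{k-1}^{-1}(\sig)\big[(\D_kX-ha_{k-1}(\theta))^{\otimes2}\big]\Big\}1_{L_n}(\D_kX)\\
&+\sum_{k=1}^n(\vp_n1_{L_n^c}\log f_\theta)(\D_kX)-T\int\vp_nf_\theta\,dz .
\end{align*}
Functions of $\al$ are extended to $\bar\Theta$ by continuity, and $\aes$ is any measurable maximizer of $\HH_n$ on $\bar\Theta$. Put
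$$\hat u_n=A_n(\aes-\az),\quad\zeta_n=A_n^{-1}\p_\al l_n(\mathbf X_n,\az),\quad\mu_n=A_n^{-1}E[\p_\al\HH_n(\az)],\quad\beta_n=\Gam^{-1}[\mu_n^{\otimes2}].$$
The moment convergence in \cite{OgiYos11} is not available in our range, where $\mu_n$ may diverge. The next result replaces it.

\begin{Prop}\label{qla}
Under Assumptions \ref{coef}--\ref{ident}, $\zeta_n$ is centered, is $O_L(1)$, and converges in law to $N(0,\Gam)$. There are deterministic vectors $u_n=(\Gam^{-1}+o(1))\mu_n$, with $|u_n|=o(\sqrt T)$, such that
\begin{gather}
\hat u_n=u_n+\Gam^{-1}\zeta_n+o_L(1),\label{uexp}\\
\HH_n(\aes)-\HH_n(\az)=\tfrac12\Gam[\hat u_n^{\otimes2}]+o_L(1+\beta_n).\label{Hexp}
\end{gather}
\end{Prop}

For diffusions without jumps, related expansions in probability with a discretization bias are given in \cite{Ngu26}. We need an error in \eqref{uexp} that is $o_L(1)$ even when $u_n$ diverges.

The following condition is used only to evaluate $\mu_n$.

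\begin{Assumption}\label{extra}(Regularity of the truncation)
For $z,z'\in U$ we have $|s(z)-s(z')|\le C|z-z'|(1+|z|+|z'|)^C$. There are $\kappa_n\ge1$ such that, for every $r\ge0$ and all $\delta>0$,
\begin{equation}\label{modulus}
\int\sup_{|y|\le\delta}|\vp_n(z+y)-\vp_n(z)|\,(1+|z|)^rf_{\tz}(z)dz\le C_r\kappa_n\delta .
\end{equation}
\end{Assumption}

The condition on $s$ is also assumed in \cite{Ueh25}. For Lipschitz $\vp_n$, \eqref{modulus} holds with $\kappa_n=1+\mathrm{Lip}(\vp_n)$. It holds with $\kappa_n=1$ for $\vp_n=1_U$ and for $\vp_n=1_{U\setminus L_n}$, provided that $U=\R^d$, or that $d=1$ and $U$ is a finite union of intervals.

With the coefficients evaluated at $(x,\az)$, define
$$V=\frac12\Big\{\sum_ia^i\p_{x_i}S+\frac12\sum_{i,j}S^{ij}\p_{x_i}\p_{x_j}S+(\p_xa)S+S(\p_xa)^\top\Big\},\qquad c_\sig=\Big(\frac12\int\tr(B_iV)d\pi_0\Big)_i .$$

\begin{Prop}\label{bias}
Under Assumptions \ref{coef}--\ref{ident} and \ref{extra}, the two blocks of $\mu_n$ are
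$$\mu_n^\sig=\sqrt n\,h\,(c_\sig+o(1)),\qquad\mu_n^\theta=-\sqrt T\int_{L_n}\vp_n\,\p_\theta f_{\tz}dz+O(\kappa_n\sqrt n\,h).$$
\end{Prop}

\subsection{Main result}

We begin with the estimates of the transition density. Write $\ell(\al)=\log q_h(x,X_h;\al)$. In the following theorem, the parameter of the density need not be that of the expectation.

\begin{Thm}\label{dens}
Let Assumptions \ref{coef} and \ref{jump} hold, and let $0<h\le1$. Then $q_h(x,y;\al)$ is positive and of class $C^2$ in $(y,\al)$, and $|\p_yq_h|\le Rh^{-C}$. For $\al,\al'\in\Theta$, $k\in\{1,2\}$ and $r\ge2$,
$$E_{x,\al'}|\p_\al^k\ell(\al)|^r\le R(x),\qquad E_{x,\al'}|\p_\theta^k\ell(\al)|^r\le R(x)\big(h+|\sig-\sig'|^2\big).$$
\end{Thm}

This yields an expansion of the Kullback--Leibler divergence whose error is relative to the main term, so that it can be summed over any number of observations. Let $I_h(x)=E_{x,\az}[(\p_\al\ell(\az))^{\otimes2}]$.

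\begin{Prop}\label{KL}
Under Assumptions \ref{coef} and \ref{jump}, for $0<h\le1$, $\al\in\bar\Theta$ and $\delta=\al-\az$,
$$\Big|E_{x,\az}[\ell(\az)-\ell(\al)]-\tfrac12I_h(x)[\delta^{\otimes2}]\Big|\le R(x)\,|\delta|\,|\delta|_h^2 .$$
\end{Prop}

We set
$$\el=\bar l_n(\aes),\qquad\ic=\HH_n(\aes)-\HH_n(\az)+\bar l_n(\az)-p_\Theta,\qquad\ic^*=l_n(\mathbf X_n,\aes)-p_\Theta .$$
The first two quantities are those of \cite{Ueh25}. The third contains no unknown term. Our main theorem is the following.

\begin{Thm}\label{main}
Under Assumptions \ref{coef}--\ref{ident},
\begin{align}
E[\ic-\el]&=\beta_n+o(1+\beta_n),\label{main1}\\
E[\ic^*-\el]&=o(1).\label{main2}
\end{align}
In particular, $E[\ic-\el]\to0$ if and only if $\mu_n\to0$.
\end{Thm}

By \eqref{uexp}, $\mu_n\to0$ holds exactly when $\hat u_n$ converges in law to $N(0,\Gam^{-1})$. In \cite{Ueh25} this convergence is quoted from \cite{ShiYos06} and \cite{OgiYos11}, so the theorem there corresponds to the case $\beta_n\to0$ of \eqref{main1}. Inserting Proposition \ref{bias} in \eqref{main1} gives explicit conditions.

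\begin{Cor}\label{range}
Let Assumptions \ref{coef}--\ref{ident} and \ref{extra} hold.
\begin{enumerate}
\item Suppose that $f_{\tz}(z)=O(|z|^\gamma)$ at the origin for some $\gamma\ge0$. If $\kappa_n^2nh^2\to0$ and $nh^{1+2(d+\gamma)\rho}\to0$, then $E[\ic-\el]\to0$.
\item If $\vp_n$ vanishes on $L_n$, then $\kappa_n^2nh^2\to0$ alone is sufficient.
\item If $c_\sig\ne0$ and $\kappa_n$ is bounded, then $E[\ic-\el]\to0$ if and only if
$$nh^2\to0\qquad\text{and}\qquad\sqrt T\int_{L_n}\vp_n\,\p_\theta f_{\tz}dz\to0 .$$
\end{enumerate}
\end{Cor}

\begin{Rem}
Replacing $\vp_n$ by $\vp_n1_{L_n^c}$, as in (2), changes only the last term of $\HH_n$: jumps which cannot be detected are no longer compensated. Corrections for the threshold in the estimation of the drift and the volatility were developed in \cite{AmoGlo21}.
\end{Rem}

The statistic $\ic^*$ has no closed form in general. However, it needs the transition density at only one parameter value, and polynomial accuracy is enough in the following case.

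\begin{Cor}\label{approx}
Let Assumptions \ref{coef}--\ref{ident} and \ref{extra} hold with bounded $\kappa_n$, and let $nh^K\to0$ for some $K>0$. Let $\hat q_k\ge0$ be random variables with
$$\max_kE|\hat q_k-q_h(X_{t_{k-1}},X_{t_k};\aes)|=O(n^{-5}).$$
Then $\sum_k\log(\hat q_k+n^{-3})-p_\Theta-\ic^*\to0$ in $L^1$.
\end{Cor}

\begin{Rem}
For example, simulate $M$ Euler paths with $M$ steps on $[0,h]$, and smooth their endpoints by a compactly supported Lipschitz kernel of bandwidth $\delta$. By Theorem \ref{dens} and the strong rate $M^{-1/2}$ of the Euler scheme, the error is at most $R\,(h^{-C}\delta+\delta^{-d-1}M^{-1/2})$. The required accuracy is thus attained at a cost polynomial in $n$. We have not optimized the exponents.
\end{Rem}

For model selection, all candidates use the same $\rho$ and $\vp_n$. Then $\HH_n(\az)$, $l_n(\mathbf X_n,\az)$ and $\bar l_n(\az)$ are common to them, and we minimize one of
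$$\pic=-2\HH_n(\aes)+2p_\Theta,\qquad\pic^*=-2l_n(\mathbf X_n,\aes)+2p_\Theta .$$
The Kullback--Leibler loss of a fitted model is $\mathcal D_n=\bar l_n(\az)-\el$.

\begin{Thm}\label{select}
Consider finitely many models satisfying Assumptions \ref{coef}--\ref{ident}.
\begin{enumerate}
\item Let $\mathcal M_\star$ be the submodel $\al=F\al^\star+c$ of $\mathcal M$, where $F=\diag(F_\sig,F_\theta)$ has full column rank, and let $\nu\ge1$ be its codimension. If $\mu_n\to\mu$ for $\mathcal M$, then
$$P(\pic_{\mathcal M_\star}>\pic_{\mathcal M})\to P(\chi^2(\nu;\tau)>2\nu),$$
where the noncentrality parameter is $\tau=(\Gam^{-1}-F(F^\top\Gam F)^{-1}F^\top)[\mu^{\otimes2}]$.
\item Suppose that $\beta_n\to\infty$ for each model. If $\hat m$ and $\hat m^*$ minimize $\pic$ and $\pic^*$, respectively, then, in probability,
$$\frac{\mathcal D_{n,\hat m}}{\max_m\mathcal D_{n,m}}\to1,\qquad\frac{\mathcal D_{n,\hat m^*}}{\min_m\mathcal D_{n,m}}\to1 .$$
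\end{enumerate}
\end{Thm}

\begin{Rem}
For $\mu=0$, the limit in (1) is that of \cite[Theorem 2.16]{Ueh25}. As in the theorems of that paper, every candidate is assumed to contain the true model. We make no claim about misspecified candidates.
\end{Rem}

\section{Example}\label{Example}

Consider the stationary Ornstein--Uhlenbeck process with Laplace jumps,
$$dX_t=-\theta_1X_tdt+\sig dw_t+dJ_t,\qquad f_\theta(z)=\frac{\theta_2}{2\theta_3}e^{-|z|/\theta_3},$$
where $\Theta$ is an open box with compact closure in $(0,\infty)^4$. The process is exponentially mixing (\cite{Mas07}). The other assumptions are immediate, with $\kappa_n=1$, both for $\vp_n\equiv1$ and for $\vp_n=1_{L_n^c}$. At the true value,
$$\Gam=\diag\Big(\frac2{\sig^2},\frac{E[X_0^2]}{\sig^2},\frac1{\theta_2},\frac{\theta_2}{\theta_3^2}\Big),\qquad c_\sig=-\frac{\theta_1}{\sig},\qquad h^{-\rho}\int_{L_n}\p_\theta f_\theta\,dz\to\Big(0,\frac1{\theta_3},-\frac{\theta_2}{\theta_3^2}\Big)^\top .$$
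For $\vp_n\equiv1$, Theorem \ref{main} and Proposition \ref{bias} therefore give
$$E[\ic-\el]=\frac{2\theta_2}{\theta_3^2}\,nh^{1+2\rho}(1+o(1))+o(1).$$
For $h_n=n^{-\kappa}$ with $0<\kappa<1$, we obtain the following exact ranges.
\begin{center}
\begin{tabular}{ll}\hline
Criterion&Asymptotically unbiased if and only if\\\hline
$\ic$ with $\vp_n\equiv1$&$\kappa>1/(1+2\rho)$\\
$\ic$ with $\vp_n=1_{L_n^c}$&$\kappa>1/2$\\
$\ic^*$ with either choice&$\kappa>0$\\\hline
\end{tabular}
\end{center}

\section{Appendix}\label{Appendix}

\subsection{Proof of Theorem \ref{dens}}

We first freeze the jumps. Let $0<t\le1$, and let $j$ be a c\`adl\`ag step function on $[0,t]$ with $j_0=0$ and jumps $\xi_1,\dots,\xi_N$. Put $\Lambda=2+|x|+N+\sum_i|\xi_i|$. Define $X^j$ and $\phi$ by
$$X^j_u=x+\int_0^ua(X^j_v,\theta)dv+\int_0^ub(X^j_v,\sig)dw_v+j_u,\qquad\phi_u=x+\int_0^ua(\phi_v,\theta)dv+j_u .$$
Gronwall's inequality gives $|\phi_t-x-j_t|\le Ct\Lambda$.

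We use the following case of \cite[Theorem 1.2(i) and Remark 1.3]{MenPesZha21}. Consider a diffusion whose coefficients are measurable in time and uniformly Lipschitz in space, whose drift is bounded at the origin, and whose diffusion matrix is bounded and uniformly elliptic. Then its density at time $t\le1$ has two-sided Gaussian bounds centered at the flow of the drift. The constants depend only on $d$ and on the bounds just listed.

This applies to $X^j-\phi$. It starts at zero, and its drift $a(\phi_u+\cdot,\theta)-a(\phi_u,\theta)$ vanishes at zero. Hence the density $p^j_t(y;\al)$ of $X_t^j$ satisfies
\begin{equation}\label{gauss}
C^{-1}t^{-d/2}e^{-C|y-\phi_t|^2/t}\le p_t^j(y;\al)\le Ct^{-d/2}e^{-|y-\phi_t|^2/(Ct)},
\end{equation}
with $C$ independent of $j$. In particular, with $C$ also independent of $r\ge2$,
\begin{equation}\label{incr}
\|X_t^j-x-j_t\|_r\le C\sqrt{rt}\,\Lambda .
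\end{equation}
With the coefficients evaluated at $(x,\al)$, let
$$\eta^\sig_i(z)=\tfrac12\tr\big(B_i(t^{-1}z^{\otimes2}-S)\big),\qquad\eta^a(z)=(\p_\theta a)^\top S^{-1}z .$$

\begin{Lem}\label{mall}
The following statements hold with constants independent of $j$, $t$ and $r$.
\begin{enumerate}
\item $p^j_t$ is of class $C^2$ on $\R^d\times\bar\Theta$, and its derivatives of orders $0,1,2$ are bounded by $(\Lambda/t)^C$.
\item For $k\in\{1,2\}$ and $r\ge2$,
$$\Big\|\frac{\p_\al^kp_t^j}{p_t^j}(X_t^j;\al)\Big\|_r\le(r\Lambda)^C,\qquad\Big\|\frac{\p_\theta^kp_t^j}{p_t^j}(X_t^j;\al)\Big\|_r\le\sqrt t\,(r\Lambda)^C .$$
\item For $j=0$,
$$\|\p_\sig\log p_t^0(X^0_t;\al)-\eta^\sig(bw_t)\|_2\le R\sqrt t,\qquad\|\p_\theta\log p_t^0(X^0_t;\al)-\eta^a(bw_t)\|_2\le Rt .$$
\end{enumerate}
\end{Lem}

\begin{proof}
\emph{Step 1: derivatives of the solution.} For $u\in[0,1]$ put $\bar X_u=X^j_{tu}$ and $\bar w_u=t^{-1/2}w_{tu}$. Then $\bar X$ has drift $ta$ and diffusion coefficient $\sqrt t\,b$. Let $D$ be the Malliavin derivative with respect to $\bar w$, and let $Y_u=\p_x\bar X_u$. The derivatives below exist in every $L^r$ and solve the formally differentiated equations (\cite{KusStr84}, \cite[Section 2.2]{Nua06}). The additive term $j$ disappears on differentiation.

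Call a family of random variables \emph{tame} if its $L^r$-norms are at most $(r\Lambda)^Ce^{Crt}$ for all $r\ge2$, uniformly in $\al$ and in all time arguments. By \eqref{incr}, $\bar X$ is tame. Sums, products, and Lebesgue and It\^o integrals of tame families are tame. This follows from H\"older's inequality and from Burkholder's inequality, whose constant is $C\sqrt r$.

Suppose that
$$Z_u=Z^0_u+t\int_{u_0}^uc^0_vZ_vdv+\sqrt t\sum_i\int_{u_0}^uc^i_vZ_vd\bar w^i_v$$
with bounded adapted coefficients $c^i$. Then $\|Z_u\|_r^2\le3\|Z_u^0\|_r^2+Crt\int_{u_0}^u\|Z_v\|_r^2dv$. By Gronwall's inequality, $Z$ is tame if $Z^0$ is.

The processes $D^k\p_\al^l\bar X$ with $1\le k+l\le4$, and $D^kY^{\pm1}$ with $k\le3$, solve equations of this form. The coefficients $c^i$ involve only $\p_xa$ and $\p_xb$. The term $Z^0$ is built by the above operations from derivatives of $a$ and $b$ at $\bar X$ and from processes of lower order. By induction, all these processes are tame.

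For $D^k\p_\al^l\bar X$, every term of $Z^0$ carries a factor $\sqrt t$. For $D^k\p_\theta^l\bar X$ with $l\ge1$, a term coming from the drift carries the factor $t$. A term coming from the stochastic integral carries $\sqrt t$ and, since $b$ is free of $\theta$, also contains a $\theta$-derivative of $\bar X$. Therefore, for $l\ge1$ and $k+l\le4$,
\begin{equation}\label{tame}
t^{-1/2}D^k\p_\al^l\bar X\quad\text{and}\quad t^{-1}D^k\p_\theta^l\bar X\quad\text{are tame.}
\end{equation}

\emph{Step 2: integration by parts.} Let $v^k_u$ be the $k$-th column of $b(\bar X_u,\sig)^{-1}Y_u$. Since $D_u\bar X_1=\sqrt t\,Y_1Y_u^{-1}b(\bar X_u,\sig)$, the vector $\int_0^1D_u\bar X_1v_u^kdu$ is the $k$-th column of $\sqrt t\,Y_1$. For $g\in C_c^\infty$, the duality formula (\cite[Section 1.3]{Nua06}) thus gives
\begin{gather}
E[\p_ig(\bar X_1)Z]=t^{-1/2}E[g(\bar X_1)H_i(Z)],\label{ibp}\\
H_i(Z)=\sum_k\Big\{Z(Y_1^{-1})_{ki}\int_0^1v^k_u\cdot d\bar w_u-\int_0^1D_u\big(Z(Y_1^{-1})_{ki}\big)v_u^kdu\Big\}.\notag
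\end{gather}
If $Z$ and its Malliavin derivatives up to order $m\le3$ are tame, then so are $H_i(Z)$ and its derivatives up to order $m-1$.

For $k+m\le3$, differentiate $E[(\p^mg)(\bar X_1)]$ $k$ times in $\al$, and remove all derivatives from $g$ by \eqref{ibp}. This shows that the distributional derivative $\p_y^m\p_\al^kp_t^j$ equals $p_t^jE[W\mid\bar X_1=y]$, where $t^{3/2}W$ is tame. By \eqref{gauss}, for a fixed $r>d+p_\Theta$, the norm of $p^j_t$ in $W^{3,r}(\R^d\times\Theta)$ is at most $(\Lambda/t)^C$. Sobolev's inequality proves (1).

When $m=0$, each use of \eqref{ibp} is accompanied by one factor $\p_\al^l\bar X_1$. By \eqref{tame}, $W$ is then tame, and $t^{-1/2}W$ is tame if only $\theta$ is differentiated. This proves (2) with an additional factor $e^{Crt}$.

\emph{Step 3: removal of the factor $e^{Crt}$.} Given $r$, cut $[0,t]$ into $m=\lceil r\rceil$ equal intervals. Let $\Pi$ be the joint density of $X^j$ at their right endpoints, which is a product of $m$ transition densities. The Chapman--Kolmogorov equation and Fubini's theorem give
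$$\frac{\p_\al^kp_t^j}{p_t^j}(X^j_t;\al)=E\Big[\frac{\p_\al^k\Pi}{\Pi}\,\Big|\,X_t^j\Big]\qquad\text{for almost every }\al .$$
The ratio $\p_\al^k\Pi/\Pi$ is a sum of at most $m^2$ terms, each a product of one or two one-step ratios. We bound each one-step ratio in $L^{2r}$ by Step 2, conditionally on its starting point, and then use \eqref{incr} for that point. The exponential factor is now $e^{2Crt/m}\le e^{2C}$. The bound is therefore $(r\Lambda)^C$, with an additional factor $\sqrt t$ for derivatives in $\theta$ alone. This proves (2) for almost every $\al$. By (1) and Fatou's lemma, it holds for every $\al$.

\emph{Step 4: the leading terms.} Let $j=0$. By their equations, the variables
$$\bar X_u-x,\qquad Y_u^{\pm1}-I,\qquad t^{-1/2}\p_{\sig_i}\bar X_1-\p_{\sig_i}b\,\bar w_1,\qquad t^{-1}\p_\theta\bar X_1-\p_\theta a,$$
and their first Malliavin derivatives, are $\sqrt t$ times tame variables. The first-order weight is $W=t^{-1/2}\sum_lH_l(\p_\al\bar X_1^l)$. Hence, in $L^2$,
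\begin{align*}
W_{\sig_i}&=\bar w_1^\top b^{-1}\p_{\sig_i}b\,\bar w_1-\tr(b^{-1}\p_{\sig_i}b)+O(R\sqrt t)=\eta_i^\sig(bw_t)+O(R\sqrt t),\\
W_\theta&=\eta^a(bw_t)+O(Rt).
\end{align*}
Since $\|X_t^0-x-bw_t\|_4\le Rt$, we may replace $bw_t$ by $X^0_t-x$ within these errors. We then condition on $X^0_t$ and undo the replacement. This proves (3).
\end{proof}

The next lemma is a variant of the entropy inequality.

\begin{Lem}\label{transfer}
Let $Q'\ll Q$ be probability measures, and put $\mathcal L=\log^+(dQ'/dQ)$. Suppose that $\|Z\|_{L^r(Q)}\le Kr^c$ for all $r\ge2$, where $c\ge1$. Then
$$\|Z\|_{L^r(Q')}\le C_{r,c}\,K\,\|1+\mathcal L\|_{L^{cr}(Q')}^c .$$
\end{Lem}

\begin{proof}
Put $\bar Z=(|Z|/K)^{1/c}/4$. For $k\in\mathbb N$ we have $E_Q\bar Z^k\le((k\vee2)/4)^k$. Hence $E_{Q'}e^{\bar Z-\mathcal L}\le E_Qe^{\bar Z}\le C$. All moments of $(\bar Z-\mathcal L)^+$ under $Q'$ are therefore bounded, and $\bar Z\le\mathcal L+(\bar Z-\mathcal L)^+$.
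\end{proof}

We now prove Theorem \ref{dens}. From here on, $t=h$, and $N$, $\xi_i$, $\Lambda$ refer to the path of $J$ on $[0,h]$. By Assumption \ref{jump}, $\lambda(\theta)=\int f_\theta dz$ lies between two positive constants and has bounded derivatives up to order three. Thus $P_{x,\al}(N=0)\asymp1$ and $P_{x,\al}(N\ge1)\asymp h$. Put $\langle x\rangle=2+|x|$. The tail condition gives $\|\xi_1\|_r\le r^C$, and hence, with $C$ independent of $r\ge2$,
\begin{equation}\label{Lam}
E_{x,\al}[\Lambda^r\mid N\ge1]\le(r\langle x\rangle)^{Cr}.
\end{equation}

With respect to the product of the true law of $J$ and Lebesgue measure, the pair $(J,X_h)$ has density $\mathcal E_\theta\,p_h^J(y;\al)$, where
$$\mathcal E_\theta=e^{-h(\lambda(\theta)-\lambda(\tz))}\prod_{i\le N}\frac{f_\theta(\xi_i)}{f_{\tz}(\xi_i)} .$$
For $k=1,2$, the ratio $|\p_\theta^k\mathcal E_\theta|/\mathcal E_\theta$ is at most $\Lambda^C$, and at most $Ch$ on $\{N=0\}$. We have $q_h=E_{x,\az}[\mathcal E_\theta\,p_h^J(y;\al)]>0$. This expectation can be differentiated twice. Indeed, by Lemma \ref{mall}(1), the derivatives of the integrand are bounded on $\{\Lambda\le K\}$, and the contribution of $\{\Lambda>K\}$ vanishes uniformly as $K\to\infty$. This gives the regularity statements, and
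\begin{equation}\label{condexp}
\frac{\p_\al^kq_h}{q_h}(x,X_h;\al)=E_{x,\al}\Big[\frac{\p_\al^k(\mathcal E_\theta p_h^J)}{\mathcal E_\theta p_h^J}\,\Big|\,X_h\Big].
\end{equation}
Apply Jensen's inequality to \eqref{condexp}, and treat $\{N=0\}$ and $\{N\ge1\}$ separately by Lemma \ref{mall}(2) and \eqref{Lam}. Since $\p^2\ell=\p^2q_h/q_h-(\p q_h/q_h)^{\otimes2}$, we obtain, with $C$ independent of $r\ge2$,
\begin{equation}\label{same}
E_{x,\al}|\p_\al^k\ell(\al)|^r\le(r\langle x\rangle)^{Cr},\qquad E_{x,\al}|\p_\theta^k\ell(\al)|^r\le h\,(r\langle x\rangle)^{Cr}.
\end{equation}

It remains to change the measure. By \eqref{gauss}, the log-density of the law of $(J,X_h)$ under $\al'$ with respect to its law under $\al$ is at most
$$\Lambda^C+C|X_h-x-J_h|^2/h .$$
Conditioning both laws on $\{N=0\}$, or both on $\{N\ge1\}$, changes the log-density by a bounded constant. By \eqref{incr} and \eqref{Lam}, in all three cases the moments of $\mathcal L$ in Lemma \ref{transfer} are bounded by $R$. The unconditional case and \eqref{same} give the first inequality of the theorem.

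For the second, put $Z=|\p_\theta^k\ell(\al)|$. By \eqref{same}, $E_{x,\al}[Z^r\mid N\ge1]\le(r\langle x\rangle)^{Cr}$. Lemma \ref{transfer} then gives $E_{x,\al'}[Z^r1_{\{N\ge1\}}]\le Rh$.

On $\{N=0\}$, let $\Upsilon=\log p_h^0(X_h;\al')-\log p_h^0(X_h;\al)$. For $\al''$ between $\al$ and $\al'$, apply Lemmas \ref{mall}(2) and \ref{transfer} to $\p_\sig\log p_h^0(X_h;\al'')$ and to $h^{-1/2}\p_\theta\log p_h^0(X_h;\al'')$. Integration along the segment gives $E_{x,\al'}[\Upsilon^4\mid N=0]\le R|\al-\al'|_h^4$. We split according to whether $\Upsilon\le1$, and use the Cauchy--Schwarz inequality together with the first inequality of the theorem:
$$E_{x,\al'}[Z^r\mid N=0]\le e\,E_{x,\al}[Z^r\mid N=0]+E_{x,\al'}[Z^r\Upsilon^2\mid N=0]\le Rh+R|\al-\al'|_h^2 .$$
Since $\Theta$ is bounded, the proof is complete.

\subsection{Proof of Proposition \ref{KL}}

By continuity we may assume that $\al\in\Theta$. Put $\Upsilon=\ell(\al)-\ell(\az)$. We have $E_{x,\az}e^\Upsilon=1$ and $|e^v-1-v-v^2/2|\le|v|^3(1+e^v)$. Therefore
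$$\big|E_{x,\az}[-\Upsilon]-\tfrac12E_{x,\az}[\Upsilon^2]\big|\le E_{x,\az}|\Upsilon|^3+E_{x,\al}|\Upsilon|^3 .$$
By Theorem \ref{dens}, applied along the segment from $\az$ to $\al$, the right-hand side is at most
$$R\big\{|\delta_\sig|^3+(h+|\delta_\sig|^2)|\delta_\theta|^3\big\}\le R|\delta||\delta|_h^2 .$$
Under $P_{x,\az}$, the same theorem gives $\|\delta^\top\p_\al\ell(\az)\|_2\le R|\delta|_h$ and
$$\|\Upsilon-\delta^\top\p_\al\ell(\az)\|_2\le R\big\{|\delta_\sig||\delta|+(h+|\delta_\sig|^2)^{1/2}|\delta_\theta|^2\big\}\le R|\delta||\delta|_h .$$
Hence $|E_{x,\az}[\Upsilon^2]-I_h(x)[\delta^{\otimes2}]|\le R|\delta||\delta|_h^2$, and the proposition follows.

\subsection{Proof of Proposition \ref{qla}}

Write $E_x=E_{x,\az}$, $P_x=P_{x,\az}$, $\D=X_h-x$ and $\D^c=\D-J_h$. Coefficients without arguments are evaluated at $(x,\az)$.

\begin{Lem}\label{step}
\begin{enumerate}
\item We have $E_x[(\D-ha)1_{L_n}(\D)]=O(Rh^{1+2\rho})$ and
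$$E_x\big[\big((\D-ha)^{\otimes2}-hS\big)1_{L_n}(\D)\big]=h^2V+O(Rh^{1+3\rho}).$$
\item For $r\ge2$, $E_x[|\D|^r1_{L_n}(\D)]\le R(h^{r/2}+h^{1+\rho r})$ and $E_x[(1+|\D|)^r1_{L_n^c}(\D)]\le Rh$.
\item If $g$ is continuous on $U$ and of polynomial growth, then for $k=1,2$,
$$E_x\big|(g\vp_n1_{L_n^c})(\D)-g(\xi_1)1_{\{N=1\}}\big|^k\le\ep_nhR .$$
\end{enumerate}
\end{Lem}

\begin{proof}
Since $\rho<1/2$, \eqref{incr} gives $P_x(|\D^c|>h^\rho)\le Rh^r$ for every $r$. Since $f_{\tz}$ is bounded, $P_x(N\ge1,\ |J_h|\le2h^\rho)\le Ch^{1+\rho d}$. Thus, for every $r$,
\begin{equation}\label{miscl}
P_x(N=0,\ \D\notin L_n)\le Rh^r,\qquad P_x(N\ge1,\ \D\in L_n)\le Rh^{1+\rho}.
\end{equation}
Given $N=0$, the process is a continuous diffusion. Repeated use of It\^o's formula, as in \cite{Kes97}, gives
$$E_x[\D-ha\mid N=0]=O(Rh^2),\qquad E_x[(\D-ha)^{\otimes2}-hS\mid N=0]=h^2V+O(Rh^3).$$
Together with \eqref{incr} and \eqref{miscl}, this proves (1) and (2).

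In (3), the event $\{N\ne1\}$ contributes $O(Rh^2)$. Given $N=1$, all moments of the difference are bounded by $R$. It is therefore enough to prove that the difference tends to zero in conditional probability, uniformly for $x$ in bounded sets.

Given $N=1$, the jump $\xi_1$ has density $F_0=f_{\tz}/\lambda(\tz)$, and $\D-\xi_1\to0$ in probability. In particular $1_{L_n^c}(\D)\to1$. By \eqref{gauss}, for bounded $x$ and fixed $K$,
$$E_x\big[(1-\vp_n(\D))1_{\{|\xi_1|\le K\}}\mid N=1\big]\le C_K\int(1-\vp_n)(F_0*\psi_h)dz,$$
where $\psi_h$ is the density of $N(0,ChI)$. The right-hand side tends to zero, because $F_0*\psi_h\to F_0$ in $L^1$. So $\vp_n(\D)\to1$ in probability, and $\D\in U$ with probability tending to one. The continuity of $g$ on $U$ completes the proof.
\end{proof}

Up to a term free of $\al$, $\HH_n$ equals $\MM_n=\MM_{1,n}+\MM_{2,n}$. Here $\MM_{i,n}$ is the sum over $(x,\D)=(X_{t_{k-1}},\D_kX)$ of $m_i$, where
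\begin{align*}
m_1(\sig)&=-\tfrac12\big\{\log\det S(x,\sig)+h^{-1}S^{-1}(x,\sig)[\D^{\otimes2}]\big\}1_{L_n}(\D),\\
m_2(\al)&=a(x,\theta)^\top S^{-1}(x,\sig)\big(\D-\tfrac h2a(x,\theta)\big)1_{L_n}(\D)+\Big(\vp_n1_{L_n^c}\log\frac{f_\theta}{f_{\tz}}\Big)(\D)-h\int\vp_nf_\theta dz .
\end{align*}
For $m=m_1+m_2$ we have
\begin{equation}\label{qscore}
\begin{split}
\p_\sig m(\az)&=\eta^\sig(\D-ha)1_{L_n}(\D),\\
\p_\theta m(\az)&=\eta^a(\D-ha)1_{L_n}(\D)+(s\vp_n1_{L_n^c})(\D)-h\int s\vp_nf_{\tz}dz .
\end{split}
\end{equation}

\begin{Lem}\label{score}
At $\az$,
\begin{gather*}
|E_x\p_\sig m|\le hR,\qquad E_x|\p_\sig m-\p_\sig\ell|^2\le\ep_nR,\\
|E_x\p_\theta m|\le\ep_nhR,\qquad E_x|\p_\theta m-\p_\theta\ell|^2\le\ep_nhR .
\end{gather*}
Moreover, $|nA_n^{-1}I_h(x)A_n^{-1}-G(x)|\le\ep_nR$.
\end{Lem}

\begin{proof}
The bounds on the means follow from \eqref{qscore}, Lemma \ref{step}(1) and (3), and $\rho>1/3$.

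Put $\eta_1=\eta^\sig(bw_h)$ and $\eta_2=\eta^a(bw_h)+s(\xi_1)1_{\{N=1\}}$. Given $N=0$, we have $\D-ha-bw_h=O(Rh)$ in every $L^r$. Also $|\p_\sig m|\le Rh^{2\rho-1}$ everywhere. With \eqref{miscl} and Lemma \ref{step}(3), this gives
$$E_x|\p_\sig m-\eta_1|^2\le Rh^{4\rho-1},\qquad E_x|\p_\theta m-\eta_2|^2\le\ep_nhR .$$
Let $\Psi=\p_\al\log(\mathcal E_\theta p_h^J)$ at $\az$, and note that $\p_\theta\log\mathcal E_{\tz}=\sum_{i\le N}s(\xi_i)-h\p_\theta\lambda(\tz)$. We use Lemma \ref{mall}(3) on $\{N=0\}$ and Lemma \ref{mall}(2) on $\{N\ge1\}$ to get
$$E_x|\Psi_\sig-\eta_1|^2\le Rh,\qquad E_x|\Psi_\theta-\eta_2|^2\le Rh^2 .$$
By \eqref{condexp}, $\p_\al\ell-\p_\al m=E_x[\Psi-\p_\al m\mid X_h]$. This proves the two $L^2$ bounds.

It follows that $(\p_\sig\ell,h^{-1/2}\p_\theta\ell)$ is within $\ep_nR$ of $(\eta_1,h^{-1/2}\eta_2)$ in $L^2$. As $w$ and $J$ are independent, the second moment matrix of the latter vector is $G(x)+O(h)$.
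\end{proof}

\begin{Lem}\label{fluct}
Let $r\ge2$. Suppose that $\psi=\psi_n(x,X_h)$ satisfies $|E_x\psi|\le\bar vR$, and $E_x|\psi|^k\le v(nv)^{k/2-1}R$ for $k\in\{2,r\}$. Then $\psi_k=\psi_n(X_{t_{k-1}},X_{t_k})$ satisfies
$$\Big\|\sum_{k=1}^n(\psi_k-E\psi_k)\Big\|_r\le C\big(\sqrt{nv}+n\bar v/\sqrt T\big).$$
\end{Lem}

\begin{proof}
Put $g(x)=E_x\psi$. By the Burkholder--Rosenthal inequality, the martingale $\sum_k(\psi_k-g(X_{t_{k-1}}))$ has $L^r$-norm at most $C\sqrt{nv}$.

Group the remaining terms $g(X_{t_{k-1}})-Eg(X_{t_{k-1}})$ by the integer part of $t_{k-1}$. This gives $M\le T+1$ centered blocks $Z_i$ with $\|Z_i\|_{2r}\le C\bar v/h$. For centered variables whose strong mixing coefficients decay faster than every power, $\|\sum_{i\le M}Z_i\|_r\le C\sqrt M\max_i\|Z_i\|_{2r}$ (\cite[Section 1.4.1, Theorem 2]{Dou94}). Since $\sqrt T/h=n/\sqrt T$, the lemma follows.
\end{proof}

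We now prove Proposition \ref{qla}. By Assumption \ref{stab}, $n^{-1}\sum_kEg(X_{t_{k-1}})\to\int g\,d\pi_0$ for every continuous $g$ of polynomial growth.

\emph{The genuine score.} By \eqref{same}, $\int_{|y|>K}|\p_\al^kq_h|dy\to0$ as $K\to\infty$, uniformly in $\al$. So $\int q_hdy=1$ can be differentiated twice, and
\begin{equation}\label{bartlett}
E_{x,\al}[\p_\al\ell(\al)]=0,\qquad E_{x,\al}[\p_\al^2\ell(\al)]=-E_{x,\al}[(\p_\al\ell(\al))^{\otimes2}].
\end{equation}
Thus $\zeta_n$ is a sum of martingale differences. Theorem \ref{dens} and Lemma \ref{fluct} give $\zeta_n=O_L(1)$. By Lemmas \ref{score} and \ref{fluct}, the sum of the conditional covariances tends to $\Gam$ in $L^1$. The sum of the fourth moments is $O(1/T)$. The martingale central limit theorem therefore applies, and also $\Gam_n:=E[\zeta_n^{\otimes2}]\to\Gam$.

Apply Lemma \ref{fluct} with $r=2$ to $\p_\al m(\az)-\p_\al\ell(\az)$. By Lemma \ref{score}, we may take $(v,\bar v)=(\ep_n,h)$ for the $\sig$-block and $(\ep_nh,\ep_nh)$ for the $\theta$-block. With a tilde denoting subtraction of the mean, we get
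\begin{equation}\label{equiv}
A_n^{-1}\p_\al\tilde\MM_n(\az)-\zeta_n\to0\quad\text{in }L^2 .
\end{equation}

\emph{Uniform estimates.} By Lemma \ref{step}, for $0\le k\le3$ and $r\ge2$,
$$E_x|\p_\sig^km_1|^r\le R(1+h^{1-(1-2\rho)r})\le Rn^{r/2-1},\qquad E_x|\p_\al^km_2|^r+|E_x\p_\al^km_2|\le Rh .$$
Here we used $1-2\rho\le1/2$ and $1/h\le n$. Lemma \ref{fluct} with $(v,\bar v)=(1,h)$ and $(h,h)$ shows that $A_n^{-1}\p_\al\tilde\MM_n(\az)=O_L(1)$. Hence \eqref{equiv} holds in every $L^r$. The same lemma with $(1,1)$ and $(h,h)$, followed by Sobolev's inequality, gives
\begin{equation}\label{unif}
\|n^{-1}\tilde\MM_{1,n}\|_{C^2(\bar\Theta)}+\|T^{-1}\tilde\MM_{2,n}\|_{C^2(\bar\Theta)}=O_L(T^{-1/2}).
\end{equation}

The functions $n^{-1}E\MM_{1,n}$ and $T^{-1}E\MM_{2,n}$ are bounded in $C^3$, and they converge pointwise by Lemma \ref{step}. So they converge in $C^2(\bar\Theta)$. By the same lemma, their limits $y_1$ and $y_2$ satisfy
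$$y_1(\sig)-y_1(\sig_0)=Y^1(\sig),\qquad y_2(\sig_0,\theta)-y_2(\az)=Y^2(\theta).$$

\emph{Localization.} Let $g=ng_1(\sig)+Tg_2(\al)$, where $\|g_i-y_i\|_{C^2}\le\delta\le1$, and let $(\sig',\theta')$ maximize $g$. Comparison with $(\sig_0,\theta')$ and with $(\sig',\tz)$ gives
$$\chi|\sig'-\sig_0|^2\le2\delta+Ch,\qquad\chi|\theta'-\tz|^2\le2\delta+C|\sig'-\sig_0| .$$
Moreover, for all $\al$,
$$|A_n^{-1}\p_\al^2g(\al)A_n^{-1}+\Gam|\le C(\delta+\sqrt h+|\al-\az|).$$

First take $g=E\MM_n$, and let $\al_n$ be a maximizer. Then $\al_n\to\az$, so $\p_\al E\MM_n(\al_n)=0$ for large $n$. For $u_n=A_n(\al_n-\az)$, Taylor's formula gives $\mu_n=(\Gam+o(1))u_n$. By Lemma \ref{score}, $|\mu_n|\le C\sqrt n\,h+\ep_n\sqrt T=o(\sqrt T)$.

Next take $g=\MM_n$. Let $\Omega_n$ be the event that the left-hand side of \eqref{unif} is at most $T^{-1/4}$. Since $T\ge n^\epsilon$, $P(\Omega_n^c)=O(n^{-r})$ for every $r$. Uniformly on $\Omega_n$ we have $\aes\to\az$, and hence $\p_\al\MM_n(\aes)=0$ for large $n$. Taylor's formula gives, uniformly on $\Omega_n$,
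$$(\Gam+o(1))(\hat u_n-u_n)=A_n^{-1}\p_\al\tilde\MM_n(\al_n),\qquad\MM_n(\aes)-\MM_n(\az)=\tfrac12(\Gam+o(1))[\hat u_n^{\otimes2}].$$
By \eqref{unif} and \eqref{equiv},
$$A_n^{-1}\p_\al\tilde\MM_n(\al_n)=A_n^{-1}\p_\al\tilde\MM_n(\az)+O_L(|u_n|/\sqrt T)=\zeta_n+o_L(1).$$
The event $\Omega_n^c$ contributes $o_L(1)$, because $|\hat u_n|\le C\sqrt n$ and $\sup_\al|\MM_n|=O_L(n)$. This proves \eqref{uexp}. It follows that $|\hat u_n|^2=O_L(1+\beta_n)$, which gives \eqref{Hexp}.

\subsection{Proof of Proposition \ref{bias}}

By \eqref{qscore} and Lemma \ref{step}(1),
$$E_x\p_{\sig_i}m(\az)=\tfrac h2\tr(B_iV)+O(Rh^{3\rho}).$$
Since $3\rho>1$, summation over $k$ gives the formula for $\mu_n^\sig$.

Put $\chi_n=\vp_n1_{L_n^c}$. By Lemma \ref{step}(1), \eqref{miscl} and $P_x(N\ge2)=O(h^2)$,
$$E_x\p_\theta m(\az)=-h\int_{L_n}s\vp_nf_{\tz}dz+\lambda(\tz)h\,E_x[(s\chi_n)(\D)-(s\chi_n)(\xi_1)\mid N=1]+O(Rh^{1+2\rho}).$$
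As $nh^{3/2}/\sqrt T=\sqrt n\,h$, it remains to bound the conditional expectation by $R\kappa_n\sqrt h$. Let $\omega(z,\delta)=\sup_{|y|\le\delta}|\chi_n(z+y)-\chi_n(z)|$. The difference inside the expectation is bounded by
$$|s(\D)-s(\xi_1)|1_U(\D)+|s(\xi_1)|\,\omega(\xi_1,|\D^c|).$$
The first term contributes at most $R\sqrt h$, by \eqref{incr}. For the second, \eqref{incr} and Chebyshev's inequality give
$$E_x[\omega(\xi_1,|\D^c|)\mid J]\le C\Lambda^2\sum_{i\ge0}4^{-i}\omega(\xi_1,2^i\sqrt h).$$
For $\delta\le1$, the $\delta$-neighbourhood of $\p L_n$ has volume $O(\delta)$. Since $f_{\tz}$ is bounded, \eqref{modulus} therefore holds for $\chi_n$ as well. Integration in $\xi_1$ gives the bound $R\kappa_n\sqrt h\sum_i2^{-i}$, as required.

\subsection{Proof of Theorem \ref{main}}

Integrate Proposition \ref{KL} against the law of $X_{t_{k-1}}$ and sum over $k$. For $\al\in\bar\Theta$ and $u=A_n(\al-\az)$, we obtain
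$$\big|\bar l_n(\az)-\bar l_n(\al)-\tfrac12\Gam_n[u^{\otimes2}]\big|\le C|\al-\az||u|^2 .$$
By Proposition \ref{qla}, $\aes-\az=o_L(1)$. Hence
\begin{equation}\label{loss}
\mathcal D_n=\tfrac12\Gam[\hat u_n^{\otimes2}]+o_L(1+\beta_n).
\end{equation}
Adding \eqref{Hexp} gives $\ic-\el=\Gam[\hat u_n^{\otimes2}]-p_\Theta+o_L(1+\beta_n)$. By \eqref{uexp}, $E\,\Gam[\hat u_n^{\otimes2}]=\beta_n+p_\Theta+o(1+\beta_n)$. This proves \eqref{main1}.

For \eqref{main2} the error in \eqref{loss} is too large, since $\beta_n$ may diverge. We work instead with the centered field
$$\GG_n(u)=l_n(\mathbf X_n,\az+A_n^{-1}u)-\bar l_n(\az+A_n^{-1}u).$$
It is integrable by \eqref{gauss}, and Theorem \ref{dens} allows us to differentiate $\bar l_n$ twice under the expectation. We have
$$\ic^*-\el=\GG_n(\hat u_n)-p_\Theta,\qquad\p\GG_n(0)=\zeta_n,\qquad E\,\GG_n(u_n)=0,$$
where the last equality holds because $u_n$ is deterministic.

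Let $\mathcal B_n$ be the closed ball about zero of radius $\varrho_n=|u_n|+T^{1/4}=o(\sqrt T)$. For large $n$ and $u\in\mathcal B_n$, the point $\al=\az+A_n^{-1}u$ lies in $\Theta$ and satisfies $|\sig-\sig_0|^2\le h$. The squared Hellinger distance is bounded by the Kullback--Leibler divergence. So Proposition \ref{KL} gives
$$\int\big(\sqrt{q_h(x,y;\al)}-\sqrt{q_h(x,y;\az)}\big)^2dy\le R|\al-\az|_h^2\le Rh .$$
By the Cauchy--Schwarz inequality, every function $Z$ of $X_h$ then satisfies
$$|E_{x,\az}Z-E_{x,\al}Z|\le R\sqrt h\,\big(E_{x,\az}Z^2+E_{x,\al}Z^2\big)^{1/2}.$$
Combining this with \eqref{bartlett} and Theorem \ref{dens}, we obtain
$$|E_x\p_\sig^2\ell(\al)|\le R,\qquad|E_x\p_\sig\p_\theta\ell(\al)|\le R\sqrt h,\qquad|E_x\p_\theta^2\ell(\al)|\le Rh .$$
By Theorem \ref{dens}, Lemma \ref{fluct} applies to these three blocks with $(v,\bar v)=(1,1)$, $(1,\sqrt h)$ and $(h,h)$. The centered sums are of order $n/\sqrt T$, $\sqrt n$ and $\sqrt T$. In $\p^2\GG_n$ they are divided by $n$, $\sqrt{nT}$ and $T$, respectively. Thus, for every $r$,
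$$\sup_{u\in\mathcal B_n}\|\p^2\GG_n(u)\|_r\le CT^{-1/2}.$$
For $r>p_\Theta$, Morrey's inequality on the ball $\mathcal B_n$ now yields
\begin{equation}\label{morrey}
\Big\|\sup_{u\in\mathcal B_n}|\p\GG_n(u)-\zeta_n|\Big\|_r\le C\varrho_n\Big(\frac1{|\mathcal B_n|}\int_{\mathcal B_n}E|\p^2\GG_n(u)|^rdu\Big)^{1/r}\le\frac{C\varrho_n}{\sqrt T}\to0 .
\end{equation}

By \eqref{uexp}, $P(\hat u_n\notin\mathcal B_n)=O(n^{-r})$ for every $r$. By Theorem \ref{dens} and Sobolev's inequality, the oscillation of $\GG_n$ over its whole domain is $O_L(n)$. This event is therefore negligible, and \eqref{morrey} and \eqref{uexp} give
$$\GG_n(\hat u_n)-\GG_n(u_n)=\zeta_n^\top(\hat u_n-u_n)+o_L(1)=\Gam^{-1}[\zeta_n^{\otimes2}]+o_L(1).$$
Hence $E\,\GG_n(\hat u_n)=\tr(\Gam^{-1}\Gam_n)+o(1)\to p_\Theta$, which is \eqref{main2}.

\subsection{Proof of Corollary \ref{approx}}

Write $q_k(\al)=q_h(X_{t_{k-1}},X_{t_k};\al)$. Replacing $\hat q_k$ by $q_k(\aes)$ changes the sum by $O(n\cdot n^3\cdot n^{-5})$ in $L^1$. Put $\Upsilon_k=\log(q_k(\aes)/q_k(\az))$. For $r\ge1$, the remaining error in the $k$-th term satisfies
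$$0\le\log\Big(1+\frac{n^{-3}}{q_k(\aes)}\Big)\le\log\Big(1+\frac{en^{-3}}{q_k(\az)}\Big)+(|\Upsilon_k|-1)^+\le\Big(\frac{en^{-3}}{q_k(\az)}\Big)^{1/2}+|\Upsilon_k|^r .$$
The Cauchy--Schwarz inequality with weight $(1+|y|)^{d+1}$ gives $\int q_h(x,y;\az)^{1/2}dy\le R$. So the first term on the right has mean $O(n^{-3/2})$.

By Propositions \ref{qla} and \ref{bias}, $\aes-\az=O_L(h^\rho+T^{-1/2})=O_L(n^{-c})$ for some $c>0$. By Theorem \ref{dens} and Sobolev's inequality, $\Upsilon_k=O_L(n^{-c})$ uniformly in $k$. It remains to choose $r>1/c$ and sum over $k$.

\subsection{Proof of Theorem \ref{select}}

(1) By the chain rule, the quantities $\zeta_n$, $\mu_n$ and $\Gam$ of the submodel are $F^\top\zeta_n$, $F^\top\mu_n$ and $F^\top\Gam F$. Proposition \ref{qla} for the two models gives
$$\pic_{\mathcal M_\star}-\pic_{\mathcal M}=\Pi_F\big[(\Gam^{-1/2}(\zeta_n+\mu))^{\otimes2}\big]-2\nu+o_L(1),$$
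where $\Pi_F=I-\Gam^{1/2}F(F^\top\Gam F)^{-1}F^\top\Gam^{1/2}$ is an orthogonal projection of rank $\nu$. Since $\Gam^{-1/2}\zeta_n$ converges in law to $N(0,I)$, the claim follows.

(2) For each model, \eqref{uexp}, \eqref{Hexp} and \eqref{loss} show that both $\mathcal D_n$ and $\HH_n(\aes)-\HH_n(\az)$ equal $\frac12\beta_n(1+o_L(1))$. By \eqref{morrey},
$$l_n(\mathbf X_n,\aes)-l_n(\mathbf X_n,\az)=\GG_n(\hat u_n)-\GG_n(0)-\mathcal D_n=-\mathcal D_n+O_L(\sqrt{\beta_n}).$$
Hence, up to terms common to all models, $\pic=-2\mathcal D_n(1+o_p(1))$ and $\pic^*=2\mathcal D_n(1+o_p(1))$. As there are finitely many models, both limits follow.

\end{document}
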